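# THE NUMBER OF SWITCHINGS PER STATE VARIABLE IN LINEAR-SYSTEM OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

## Chapter I

## INTRODUCTION

In Jizmagian's generalized programming algorithm for linear control problems [1], each new control is obtained from a parametric linear program whose costs solve a constant-coefficient linear differential equation of order $N$. For real characteristic roots and an $m\times n$ constraint matrix, his Proposition 4.1 bounds the number of switchings by $\binom nm(n-m)N$. His bound for optimal controls, Proposition 6.5, rests on the same count. For a simplex with $p$ vertices, the count is $p(p-1)N$.

The factor $N$ cannot be improved. This paper asks how far its coefficient can be lowered. Linear costs give at most $p-1$ switchings, and a Chebyshev substitution repeats these $N-1$ times. One might therefore expect the true order to be $Np$, apart from the inverse Ackermann factors familiar from problems of fixed order. We show that this is false, and also that the quadratic coefficient is too large for polynomial costs.

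Let $S(p,s)$ be the largest number of switchings of the minimum of $p$ real polynomials of degree at most $s=N-1$. Our two main results are that, for all $p\ge2$ and $s\ge1$,

$$\frac1{96}\,s\,p\,\sqrt{\min(s,\log_2p)}\;\le\;S(p,s)\;\le\;C\,s\,p^{9/5}\alpha(p).\tag{1.1}$$

Here $C$ is an absolute constant and $\alpha$ is the inverse Ackermann function. We do not determine the exact order of $S(p,s)$.

Chapter II defines the switching number and reviews earlier methods. Chapter III records two known tools.

Chapter IV proves the lower bound. We attach polynomials of degree at most $3L$ to the vertices of an $L$-dimensional cube. The minimizing vertex then crosses every edge of the cube about $\sqrt L$ times.

Chapter V proves the upper bound. For polynomial costs, a bounded feasible set and any fixed number $m$ of constraints, it lowers the order of Jizmagian's bound from $Nn^{m+1}$ to $Nn^{m+4/5}\alpha(n)$.

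Chapter VI transfers both bounds to minimum time problems in general position. The lower bound holds for every $N\times N$ system matrix with minimal polynomial of degree $N$, whatever its eigenvalues. The upper bound holds when there is a single eigenvalue, or when the eigenvalues are real, distinct and equally spaced. Chapter VII illustrates the construction.

## Chapter II

## THE SWITCHING PROBLEM

### A. Definitions

A prime denotes transposition and a dot denotes differentiation. Consider the program

$$\text{minimize }\ \gamma(t)'x\qquad\text{subject to }\ x_1+\dots+x_p=1,\quad x\ge0.\tag{2.1}$$

**Definition 2.1.** Times $t_0<\dots<t_M$ are *witnesses* for $\gamma_1,\dots,\gamma_p$ if, at each of them, $\min_i\gamma_i$ is attained by exactly one index, and these indices differ at consecutive times. The *switching number* is the supremum of the possible $M$. For $s\ge1$, $S(p,s)$ is the largest switching number of $p$ real polynomials of degree at most $s$.

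For distinct analytic functions, this is the number of times the optimal vertex of (2.1) changes. For another polytope, we apply the definition to the objective values at its vertices.

A list of witnesses imposes finitely many strict inequalities, so it survives small perturbations. The function $S$ is nondecreasing in both arguments. Counting zeros of the differences gives $S(p,s)\le s\binom p2$.

### B. Two Elementary Constructions

**Proposition 2.1.** For every positive integer $d$,

$$S(p,ds)\ge d\,S(p,s),\qquad S(dp,s)\ge d\,S(p,s).$$

Also $S(p,s)\ge s(p-1)$, and the limit $\rho(p)=\lim_{s\to\infty}S(p,s)/s$ exists and equals $\sup_sS(p,s)/s$.

**Proof of Proposition 2.1.**

Take an extremal family, and move its witnesses into $(-\frac12,\frac12)$ by an affine change of time. The Chebyshev polynomial of degree $d$ maps $d$ consecutive intervals monotonically onto $[-1,1]$. Composing with it proves the first inequality.

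Among the lines $j^2-2jt$, $1\le j\le d$, line $j$ is the unique minimum when $|t-j|<\frac12$. For small $\delta>0$, the polynomials $j^2-2jt+\delta\gamma_i(t-j)$ therefore prove the second inequality. The lines alone give $S(p,1)\ge p-1$, hence $S(p,s)\ge s(p-1)$. The assertion about the limit follows from $S(p,s)\ge\lfloor s/s_0\rfloor S(p,s_0)$.

Q.E.D.

Thus (1.1) places the switching rate $\rho(p)$ between constant multiples of $p\sqrt{\log p}$ and $p^{9/5}\alpha(p)$.

### C. Earlier Methods

Three lines of work bear on this problem.

*Alternation counting.* Davenport and Schinzel [3] introduced their sequences to study envelopes of solutions of linear differential equations. Let $\lambda_s(p)$ be the greatest length of a sequence on $p$ symbols with no immediate repetition and no alternating subsequence $abab\cdots$ of length $s+2$. Then $S(p,s)<\lambda_s(p)$. For fixed $s$, this bound is nearly linear in $p$; see Pettie [4].

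For large $s$, the picture changes. Roselle and Stanton [5] showed that $\lambda_s(p)/s\to\binom p2$ as $s\to\infty$. Wellman and Pettie [6] showed that $\lambda_s(p)$ has order $sp^2$ when $s\ge p^\beta$, for any fixed $\beta>0$. Geneson [7] found the leading constant when $s/\sqrt p\to\infty$.

*Geometric realization.* Wiernik and Sharir [8] constructed $p$ segments whose lower envelope has $\Omega(p\alpha(p))$ pieces. Shor obtained the same order for quartic polynomials; see [9]. With Proposition 2.1, this gives $\rho(p)=\Omega(p\alpha(p))$, the best lower bound we know from the literature.

*Cutting curves.* Following Tamaki and Tokuyama [10], one may cut the graphs into arcs that meet pairwise at most once. Sharir and Zahl [11] achieve this with $O_s(p^{3/2}\log^{O_s(1)}p)$ cuts. They use the lifting of a curve by its slope, due to Ellenberg, Solymosi and Zahl [12].

The first method cannot give a subquadratic bound on $\rho(p)$. The second gains only the factor $\alpha(p)$. The estimate of the third is not linear in $s$. The upper bound in (1.1) shows, in particular, that for $s\ge p^\beta$ polynomials fall short of the Davenport–Schinzel bound by a power of $p$.

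Our lower bound uses a combinatorial principle found in [6]. Each symbol belongs to many blocks, two symbols share at most one block, and the long alternations occur inside blocks. The new step is to realize such a pattern with polynomials of low degree. Our upper bound combines cutting and lifting with sampling in the manner of Clarkson and Shor [13], and with an interpolation determinant of the kind used by Bombieri and Pila [14].

## Chapter III

## SIGNS AND SEQUENCES

The two results below are needed only for the upper bound. A sign is one of $+,-,0$.

**Lemma 3.1** (Thom; see Coste and Roy [15]). If a real polynomial $A(z)$ and each of its derivatives have the same sign at $z_1$ as at $z_2$, then each has constant sign on the segment from $z_1$ to $z_2$.

The use of these signs to determine the order of two points also comes from [15].

**Lemma 3.2** (Hart and Sharir [16]). $\lambda_3(p)=O(p\,\alpha(p))$.

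## Chapter IV

## THE LOWER BOUND

In this chapter, all the costs are obtained from one function $h$, with $L$ equal minima, by small changes of the time variable. Near each minimum, these changes move the costs apart in pairs, and each pair becomes optimal in its turn. The two members of a pair cross many times. Finally, we replace the costs by polynomials. The degrees of $h$ and of the time changes then contribute additively, while the numbers of minima and of crossings multiply.

### A. Construction

Fix integers $L,k\ge1$. Put

$$P(t)=\prod_{w=1}^L(t-w),\qquad h=P^2.$$

For positive constants $c_1,\dots,c_L$ and a vertex $\xi\in\{0,1\}^L$, define

$$v_w(t,\epsilon)=c_w\prod_{j=1}^k(t-w-j\epsilon),\qquad V_\xi=\sum_{w=1}^L\xi_wv_w.$$

**Definition 4.1.** The *address* of $\xi$ in direction $w$ is

$$a_w(\xi)=V_\xi(w,0)=\sum_{j\ne w}\xi_jc_j(w-j)^k.$$

The address does not depend on $\xi_w$. We choose the constants so that

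$$|a_w(\xi)-a_w(\eta)|\ge2k+2\tag{4.1}$$

whenever $\xi$ and $\eta$ differ in some coordinate other than $w$. It suffices to take $c_j=K^j$ with $K$ large, because each such difference is a nonconstant polynomial in $K$.

From now on $\epsilon$ is small, and the constants in $O(\cdot)$ may depend on $L$, $k$ and the $c_j$. The map $\theta\mapsto\theta+\epsilon V_\xi(\theta,\epsilon)$ has derivative $1+O(\epsilon)$ on $[-1,L+2]$. Hence, for $0\le t\le L+1$, the equation

$$\theta+\epsilon V_\xi(\theta,\epsilon)=t\tag{4.2}$$

has a unique solution $\theta=\theta_\xi(t,\epsilon)$ in $[-1,L+2]$, and it is analytic in $(t,\epsilon)$. Expand in powers of $\epsilon$ and truncate:

$$g_\xi=h(\theta_\xi)=\sum_{l\ge0}\epsilon^lg_{\xi,l}(t),\qquad f_\xi=\sum_{l=0}^{k+2}\epsilon^lg_{\xi,l}(t).$$

By Taylor's theorem,

$$f_\xi-g_\xi=O(\epsilon^{k+3})\quad\text{uniformly on }[0,L+1].\tag{4.3}$$

The costs will be the functions $f_\xi$, for one sufficiently small $\epsilon>0$.

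### B. Degree of the Costs

**Lemma 4.1.** Each $f_\xi$ is a polynomial in $t$ of degree at most $2L+(k+2)(k-1)$.

**Proof of Lemma 4.1.**

Say that a formal series $\sum_l\epsilon^lA_l(t)$ has *weight at most $d$* if each $A_l$ is a polynomial of degree at most $d+l(k-1)$. Sums preserve such a bound, and the bounds add under multiplication. Multiplication by $\epsilon$ lowers the bound by $k-1$.

Suppose $\theta$ has weight at most $1$. Then so does each factor $\theta-w-j\epsilon$. Thus $V_\xi(\theta,\epsilon)$ has weight at most $k$, and $t-\epsilon V_\xi(\theta,\epsilon)$ again has weight at most $1$.

Start from $\theta=t$ and iterate the map $\theta\mapsto t-\epsilon V_\xi(\theta,\epsilon)$. Each step determines one more coefficient of the solution of (4.2). Hence $\theta_\xi$ has weight at most $1$, and $h(\theta_\xi)$ has weight at most $2L$. Only terms with $l\le k+2$ are retained in $f_\xi$.

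Q.E.D.

### C. Switchings of the Minimum

**Theorem 4.1.** For small $\epsilon>0$, there are pairwise disjoint intervals, one for each edge of the cube $\{0,1\}^L$, with the following property. The interval of an edge contains $k+2$ successive times at which the unique minimizer of $f_\xi$ alternates between the ends of that edge. Consequently,

$$S\bigl(2^L,\;2L+k^2+k-2\bigr)\ \ge\ (k+1)\,L\,2^{L-1}.\tag{4.4}$$

**Proof of Theorem 4.1.**

Fix an edge in direction $w$, with ends $\xi$ and $\bar\xi$, where $\xi_w=0$ and $\bar\xi_w=1$. Write $a$ for their common address. For

$$\tau\in\{-\tfrac12,\ \tfrac12,\ \tfrac32,\ \dots,\ k+\tfrac12\},$$

put $\theta=w+\epsilon\tau$ and

$$t=\theta+\epsilon V_\xi(\theta,\epsilon)=w+\epsilon(a+\tau)+O(\epsilon^2).\tag{4.5}$$

Then $\theta_\xi(t,\epsilon)=\theta$ exactly. These times increase with $\tau$. They span an interval of length $(k+1)\epsilon+O(\epsilon^2)$. By (4.1), the intervals of different edges in direction $w$ are disjoint. Intervals belonging to different directions lie near different integers.

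We first exclude the other vertices. For any vertex $\eta$, equation (4.2) gives $\theta_\eta(t,\epsilon)=w+O(\epsilon)$. Substituting this back into (4.2), we find

$$\theta_\eta(t,\epsilon)=w+\epsilon\bigl(\tau+a-a_w(\eta)\bigr)+O(\epsilon^2).$$

Therefore

$$f_\eta(t)=\dot P(w)^2\,\epsilon^2\bigl(\tau+a-a_w(\eta)\bigr)^2+O(\epsilon^3),\tag{4.6}$$

where $\dot P(w)\ne0$. For $\eta=\xi$ or $\bar\xi$, the quantity $|\tau+a-a_w(\eta)|$ is at most $k+\frac12$. For every other vertex, it is at least $k+\frac32$ by (4.1). Thus only $\xi$ and $\bar\xi$ can attain the minimum.

We now compare these two. Put $\bar\theta=\theta_{\bar\xi}(t,\epsilon)$. Since $V_{\bar\xi}=V_\xi+v_w$, subtracting the two equations (4.2) gives

$$\bar\theta-\theta+\epsilon\bigl[V_{\bar\xi}(\bar\theta,\epsilon)-V_{\bar\xi}(\theta,\epsilon)\bigr]=-\epsilon\,v_w(\theta,\epsilon).$$

The left side is $(\bar\theta-\theta)(1+O(\epsilon))$, by the mean value theorem. Hence

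$$\bar\theta-\theta=-c_w\,\epsilon^{k+1}\prod_{j=1}^k(\tau-j)+O(\epsilon^{k+2}).$$

In particular $\bar\theta-\theta=O(\epsilon^2)$. Between $\theta$ and $\bar\theta$, the derivative of $h$ is therefore $2\dot P(w)^2\epsilon\tau+O(\epsilon^2)$. The mean value theorem and (4.3) now give

$$f_{\bar\xi}(t)-f_\xi(t)=-2c_w\dot P(w)^2\,\epsilon^{k+2}\prod_{j=0}^k(\tau-j)+O(\epsilon^{k+3}).\tag{4.7}$$

The product is nonzero and alternates in sign at the $k+2$ chosen values of $\tau$.

Only finitely many comparisons have been made, so one $\epsilon>0$ serves for all. Each of the $L2^{L-1}$ edges contributes $k+1$ switchings. Lemma 4.1 then gives (4.4).

Q.E.D.

**Theorem 4.2.** For all $p\ge2$ and $s\ge1$,

$$S(p,s)\ge\frac1{96}\,s\,p\,\sqrt{\min(s,\log_2p)}.$$

**Proof of Theorem 4.2.**

If $p<16$ or $s<12$, use $S(p,s)\ge s(p-1)$. Otherwise put

$$L=\min\bigl(\lfloor\log_2p\rfloor,\lfloor s/3\rfloor\bigr)\ge4,\qquad k=\lfloor\sqrt L\rfloor-1\ge1.$$

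The degree in (4.4) is at most $3L$. By Proposition 2.1,

$$S(p,s)\ge\Bigl\lfloor\frac p{2^L}\Bigr\rfloor\Bigl\lfloor\frac s{3L}\Bigr\rfloor\lfloor\sqrt L\rfloor\,L\,2^{L-1}\ge\frac{sp\sqrt L}{48}.$$

Finally, $L\ge\frac14\min(s,\log_2p)$.

Q.E.D.

## Chapter V

## THE UPPER BOUND

The count in [1] treats the zeros of each relative cost separately. Here we detect repeated crossings of many pairs with a single determinant. For $r$ costs, the determinant has degree $O(sr^{3/2})$, although there are $\binom r2$ pairs.

### A. Lenses

For an integer $D\ge2$, put $r=D^2$ and define the row vectors

$$W(y,z)=(y^az^b)_{0\le a,b<D},\qquad W_i(t)=W\bigl(\gamma_i(t),\dot\gamma_i(t)\bigr).$$

For a set $X$ of $r$ indices, let $\Delta_X(t)$ be the determinant with rows $W_i(t)$, $i\in X$. Its entries have degree at most $2Ds$, so

$$\deg\Delta_X\le2D^3s.\tag{5.1}$$

Call a family *generic* if its differences are nonzero with only simple zeros, and no $\Delta_X$, for any $D$ with $D^2\le p$, vanishes identically. The pairs $(\gamma_i(0),\dot\gamma_i(0))$ can be chosen freely, and the monomials in $W$ are linearly independent. Thus $\Delta_X(0)$ is a nonzero polynomial in the coefficients of the costs, and generic families are dense. Since witnesses survive perturbation, we assume in Sections A–C that the family is generic.

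**Definition 5.1.** A *lens* consists of two indices $i,j$ and a closed interval $I$ whose endpoints are consecutive real zeros of $\gamma_i-\gamma_j$. A collection of lenses is *separated* if any two that share an index have disjoint intervals. Let $\nu$ be the greatest size of a separated collection.

**Lemma 5.1.** The switching number is at most $(1+4\nu/p)\,\lambda_3(2p)$.

**Proof of Lemma 5.1.**

Call a lens uncut if neither of its two graphs has been cut at a time in its interval. Repeatedly choose a shortest uncut lens, and cut both graphs at both endpoints.

A later choice is at least as long as an earlier one. If their intervals meet, the later interval contains an endpoint of the earlier one. They therefore cannot share an index. So the chosen lenses are separated, and at most $4\nu$ cuts are made. When the process ends, any two of the resulting open arcs meet at most once.

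Take witnesses that avoid the cut times, and label each by the minimizing arc. Consecutive labels differ. A subsequence $ababa$ is impossible: both arcs would be defined throughout its middle part $bab$, and would cross twice.

Group the witnesses according to $\lfloor q/p\rfloor$, where $q$ is the number of cuts before the witness. There are at most $1+4\nu/p$ groups. Each spans fewer than $p$ cuts, and so involves at most $2p$ arcs. Each group therefore has at most $\lambda_3(2p)$ members.

Q.E.D.

### B. Detection of a Lens

**Lemma 5.2.** Let $r=D^2\le p$, and let $B$ be a set of $r-2$ indices. For each $i\notin B$ there is a set $Z(B,i)$ of at most $12D^4s$ times with the following property. If $(i,j,I)$ is a lens with $i,j\notin B$, and $I$ avoids $Z(B,i)\cup Z(B,j)$, then $\Delta_{B\cup\{i,j\}}$ has a zero in $I$.

**Proof of Lemma 5.2.**

For row vectors $v,\bar v$, let $\omega(v,\bar v)$ be the determinant whose rows are the $W_l(t)$, $l\in B$, followed by $v$ and $\bar v$. By genericity, the rows indexed by $B$ have a maximal minor that is not identically zero. Hence there are unit coordinate vectors $e,\bar e$ for which $\kappa(t)=\omega(e,\bar e)$ is a nonzero polynomial. Wherever $\kappa\ne0$,

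$$\kappa\,\omega(v,\bar v)=\omega(v,e)\,\omega(\bar v,\bar e)-\omega(v,\bar e)\,\omega(\bar v,e).\tag{5.2}$$

To check this, write $v$ and $\bar v$ as combinations of $e$ and $\bar e$ modulo the rows indexed by $B$.

Define polynomials in $(t,y,z)$ by

$$Q=\omega(W(y,z),e),\qquad R=\omega(W(y,z),\bar e),\qquad J=R\,\partial_zQ-Q\,\partial_zR.$$

The *tests* are $\kappa$ and the derivatives $\partial_z^bR$ and $\partial_z^bJ$, $b\ge0$. At most $3D$ tests are nonzero. Substituting $y=\gamma_i(t)$ and $z=\dot\gamma_i(t)$ turns each into a polynomial in $t$ of degree at most $4D^3s$. Let $Z(B,i)$ consist of the real zeros of those substituted tests that do not vanish identically. It has at most $12D^4s$ elements.

Suppose that $I$ avoids both sets, and that $\Delta=\omega(W_i,W_j)=\pm\Delta_{B\cup\{i,j\}}$ has no zero in $I$. On $I$, every test has a constant sign along curve $i$ and a constant sign along curve $j$. The product $\kappa\Delta$ has a constant nonzero sign.

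Fix an endpoint $t$ of $I$. Put $y=\gamma_i(t)=\gamma_j(t)$, $z_i=\dot\gamma_i(t)$ and $z_j=\dot\gamma_j(t)$, and regard the tests as polynomials in $z$. Since the zero is simple, $z_i\ne z_j$. We show that the constant signs just listed determine the sign of $z_i-z_j$.

*Case 1. Some test has different signs at $z_i$ and $z_j$.* Choose $A\in\{R,J\}$ having such a derivative, and let $b\ge0$ be the highest order at which the signs differ. By Lemma 3.1, $\partial_z^{b+1}A$ has constant sign between $z_i$ and $z_j$. That sign is nonzero, since $\partial_z^bA$ is not constant there. Thus $\partial_z^bA$ is strictly monotone in a known direction. Its two different signs determine the order of $z_i$ and $z_j$.

*Case 2. Every test has the same sign at $z_i$ and $z_j$.* By Lemma 3.1, $R$ and $J$ have constant signs on the segment between them. By (5.2),

$$0\ne\kappa\Delta=Q(z_i)R(z_j)-R(z_i)Q(z_j).$$

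So the sign of $R$ is nonzero, and

$$\kappa\Delta=R(z_i)R(z_j)\int_{z_j}^{z_i}\frac{J}{R^2}\,dz.$$

The sign of $z_i-z_j$ is therefore the product of the signs of $\kappa\Delta$ and $J$.

The same case, with the same signs, applies at both endpoints of $I$. Hence $\dot\gamma_i-\dot\gamma_j$ has the same sign at both. This is impossible at consecutive simple zeros of $\gamma_i-\gamma_j$.

Q.E.D.

### C. Counting Lenses

**Theorem 5.1.** For $p\ge2$ and $s\ge1$, a generic family satisfies $\nu\le112\,s\,p^{9/5}$. Consequently,

$$S(p,s)\le C\,s\,p^{9/5}\alpha(p)$$

with an absolute constant $C$.

**Proof of Theorem 5.1.**

For $p<32$, use $\nu\le s\binom p2$. Otherwise take $D=\lfloor p^{1/5}\rfloor\ge2$, so that $r^2=D^4\le p/2$.

Fix a separated collection of $\nu$ lenses. Consider all pairs consisting of one of these lenses $(i,j,I)$ and a set $B$ of $r-2$ indices other than $i,j$. There are $\nu H$ pairs, where $H=\binom{p-2}{r-2}$. We count them in three classes.

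(a) *The interval $I$ meets $Z(B,i)\cup Z(B,j)$.* By separation, a time in $Z(B,i)$ belongs to at most one lens with index $i$. Each $B$ therefore occurs in at most $12D^4sp$ such pairs. Since $r\le p/2$, there are $\binom p{r-2}\le4H$ sets $B$. This class has at most $48D^4spH$ members.

(b) *Another lens of the collection has both indices in $B\cup\{i,j\}$, and its interval contains an endpoint of $I$.* By separation, that lens shares no index with $(i,j,I)$. Also, any time lies in at most $p/2$ intervals of the collection. For a fixed lens, there are thus at most $p$ candidates. A given candidate has both indices in $B$ for a fraction

$$\frac{(r-2)(r-3)}{(p-2)(p-3)}\le\frac{r^2}{p^2}$$

of the sets $B$. This class has at most $\nu Hr^2/p\le\nu H/2$ members.

(c) *All remaining pairs.* Group them by $X=B\cup\{i,j\}$. Within one group, the intervals are disjoint. Otherwise one would contain an endpoint of another, which would put a pair in class (b). Each interval contains a zero of $\Delta_X$, by Lemma 5.2. By (5.1), a group has at most $2D^3s$ members. There are $\binom pr\le2Hp^2/D^4$ sets $X$, so this class has at most $4sp^2H/D$ members.

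Adding the three bounds and dividing by $H$, we obtain

$$\frac\nu2\le48D^4sp+\frac{4sp^2}{D}\le56\,s\,p^{9/5}.$$

The bound for $S(p,s)$ follows from Lemmas 5.1 and 3.2.

Q.E.D.

### D. Several Constraints

**Corollary 5.1.** Let $A$ be an $m\times n$ matrix of rank $m\ge1$, and let $\{x\mid Ax=b,\ x\ge0\}$ be nonempty and bounded. If the costs are polynomials of degree at most $s$, where $s\ge1$, the switching number is at most

$$\binom n{m-1}\,S(n-m+1,s).$$

For fixed $m$, this is $O(s\,n^{m+4/5}\alpha(n))$.

**Proof of Corollary 5.1.**

The cost vectors for which a face of dimension at least two is optimal lie in finitely many subspaces of codimension two. Add a small generic constant vector to $\gamma(t)$. This preserves the witnesses, makes the cost curve avoid those subspaces, and gives distinct vertices distinct objective polynomials. Every switching now joins the ends of an edge.

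The columns supporting the midpoint of an edge have a one-dimensional space of linear relations. Extend them to $m+1$ columns of rank $m$. At either end of the edge, some coordinate that varies along the edge vanishes. Deleting that column gives a basis for that end. Thus the two ends have bases with $m-1$ common columns.

Fix $m-1$ columns. At most $n-m+1$ vertices have a basis containing them. A switching between two of these vertices is also a switching of this subfamily. Sum over the choices of columns.

Q.E.D.

## Chapter VI

## RELATION TO CONTROL THEORY

Consider the minimum time problem with fixed end points for

$$\dot x=Fx+Gu,\qquad x\in\mathbb R^N,\qquad u(t)\in U,\tag{6.1}$$

where $U$ is a polytope and controls are measurable. The system is in *general position* [2] if $Gd,FGd,\dots,F^{N-1}Gd$ are independent for every edge direction $d$ of $U$.

### A. Lower Bound for an Arbitrary Spectrum

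**Lemma 6.1.** Fix a homogeneous linear differential equation of order $N\ge2$ with constant real coefficients. For every $p\ge2$ and every sufficiently small $T>0$, it has $p$ solutions that are negative on $[0,T]$ and have switching number at least $S(p,N-1)$ there.

**Proof of Lemma 6.1.**

Take extremal polynomials $f_i(\tau)=\sum_{j<N}f_{ij}\tau^j$ with witnesses in $(0,1)$. Subtract a common constant to make them negative on $[0,1]$. For $0\le j<N$, initial conditions determine a solution $\phi_j(t)=t^j+O(t^N)$. Put

$$\gamma_i(t)=\sum_{j<N}f_{ij}T^{-j}\phi_j(t).$$

Then $\gamma_i(T\tau)=f_i(\tau)+O(T)$ uniformly on $[0,1]$. All the required strict inequalities persist for small $T$.

Q.E.D.

Theorem 4.2 therefore limits any improvement of Proposition 4.1 of [1], for every choice of characteristic roots.

**Theorem 6.1.** Let $N,p\ge2$, and let $F$ be a real $N\times N$ matrix with minimal polynomial of degree $N$. Let $U$ be the simplex in (2.1). For every sufficiently small $T>0$, there are a matrix $G$ and a state $x_0$ such that:

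1. the system (6.1) is in general position;
2. the minimum time from $x_0$ to the origin is $T$, and the optimal control is unique almost everywhere;
3. the number of switchings of this control is at least

$$S(p,N-1)\ \ge\ \frac1{96}(N-1)\,p\,\sqrt{\min(N-1,\log_2p)}.$$

**Proof of Theorem 6.1.**

By the assumption on $F$, there is a vector $\pi$ such that $\pi',\pi'F,\dots,\pi'F^{N-1}$ are independent. The map $g\mapsto\pi'e^{-Ft}g$ is then an isomorphism from $\mathbb R^N$ onto the solution space of a constant-coefficient equation of order $N$. Choose the columns $g_i$ of $G$ so that the functions $\gamma_i=\pi'e^{-Ft}g_i$ are those of Lemma 6.1.

The determinant of $g,Fg,\dots,F^{N-1}g$ is a nonzero polynomial in $g$. A small perturbation of $G$ makes it nonzero at every $g_i-g_j$, $i\ne j$, and preserves the conclusions of Lemma 6.1. The system is then in general position, and the $\gamma_i$ are distinct analytic functions.

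Let $u^*(t)$ be the minimizing vertex in (2.1), and put $\mu(t)=\min_i\gamma_i(t)<0$. The control $u^*$ is piecewise constant and has the required number of switchings. Define

$$x_0=-\int_0^Te^{-Ft}Gu^*(t)\,dt.$$

Then $u^*$ brings $x_0$ to the origin at time $T$. Suppose an admissible control $u$ does so at time $T_1\le T$. Then

$$\int_0^T\mu\,dt=-\pi'x_0=\int_0^{T_1}\gamma(t)'u(t)\,dt\ \ge\ \int_0^{T_1}\mu\,dt\ \ge\ \int_0^T\mu\,dt.$$

Equality holds throughout. Since $\mu<0$, we have $T_1=T$. Since the minimizing vertex is unique except at finitely many times, $u=u^*$ almost everywhere.

Q.E.D.

For the fixed horizon $T$, the control $u^*$ is the only feasible one. It is therefore also optimal for the linear, fuel and quadratic losses considered in [1].

### B. Upper Bound for Special Spectra

**Theorem 6.2.** Let $N,p\ge2$. Suppose that $F$ has a single eigenvalue, or has $N$ distinct, equally spaced real eigenvalues. If $U$ has $p$ vertices and (6.1) is in general position, then every minimum time control, after modification on a null set, has at most

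$$S(p,N-1)\le C\,N\,p^{9/5}\alpha(p)$$

switchings.

**Proof of Theorem 6.2.**

By the maximum principle [2], there is a vector $\pi\ne0$ such that the control minimizes $\pi'e^{-Ft}Gu$ over $U$ almost everywhere. In general position, the minimizer is a unique vertex except at finitely many times [2].

If the only eigenvalue is $\lambda$, multiplication by $e^{\lambda t}$ turns the values at the vertices into polynomials in $t$ of degree less than $N$. If the eigenvalues are $\lambda+j\delta$, $0\le j<N$, it turns them into polynomials of degree less than $N$ in the monotone variable $e^{-\delta t}$. Neither operation changes the switching number. Apply Theorem 5.1.

Q.E.D.

When $F$ is a single Jordan block, as for a chain of $N$ integrators, both theorems apply. The worst case over input matrices and $p$-vertex polytopes in general position is then exactly $S(p,N-1)$.

## Chapter VII

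## EXAMPLES

Take $L=2$, $k=1$ and $c_1=c_2=4$. The addresses are $a_1(\xi)=-4\xi_2$ and $a_2(\xi)=4\xi_1$, so (4.1) holds. The four costs have degree at most four. Equations (4.5)–(4.7) give the following minimizers, written as $\xi_1\xi_2$.

| Direction | Address | Minimizers at $\tau=-\frac12,\frac12,\frac32$ |
|---|---|---|
| 1 | $-4$ | 11, 01, 11 |
| 1 | $0$ | 10, 00, 10 |
| 2 | $0$ | 01, 00, 01 |
| 2 | $4$ | 11, 10, 11 |

Every edge of the square is crossed twice. For larger cubes, (4.4) gives the values below.

| $L$ | $k$ | Number of costs $p$ | Degree bound $s$ | Guaranteed switchings |
|---|---|---|---|---|
| 32 | 7 | $2^{32}$ | 118 | $128\,p$ |
| 200 | 19 | $2^{200}$ | 778 | $2000\,p$ |
| 5000 | 99 | $2^{5000}$ | 19898 | $250000\,p$ |

The excess over $sp$ grows slowly, and the constants have not been optimized. It nevertheless excludes every bound of the form $Np\,\varphi(p)$, valid for all orders $N$, with $\varphi(p)=o(\sqrt{\log p})$.

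## ABSTRACT

Jizmagian's switching bound for parametric linear programs of order $N$ with real characteristic roots is $p(p-1)N$ on a simplex with $p$ vertices. We show that it cannot be lowered below a constant multiple of $Np\sqrt{\min(N,\log p)}$, for $N,p\ge2$. The examples have polynomial costs. They yield unique minimum time controls, in general position, for every $N\times N$ system matrix with minimal polynomial of degree $N$. For polynomial costs of degree less than $N$, we also prove the upper bound $O(Np^{9/5}\alpha(p))$, with an absolute constant. It applies to minimum time problems in general position with a single eigenvalue or with distinct, equally spaced real eigenvalues. The exact order between the two bounds remains open.
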